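# MINIMAX PREDICTION OF A SAMPLE DISTRIBUTION FUNCTION FOR ARBITRARY SEQUENCES, AND MOTION BY CURVATURE

Claude

*Autonomous unpublished manuscript*

**1.** Let $X_1,\ldots,X_N$ be numbers about which no probabilistic assumption is made. They are fixed in advance and shown to the statistician one by one. The statistician stops after $m$ terms, names a number $n$, and predicts the sample distribution function of the next $n$ terms. Drucker [5] discovered that a random choice of $m$ and $n$ makes the error small for every sequence. We ask for the asymptotically exact minimax error.

Suppose that the terms take $k\ge3$ given values, and that the error is measured in any norm, in the mean of order $p$, $1\le p<2$. We prove that the minimax error is asymptotic to $\sqrt{T/\ln N}$, where $T$ is the time in which the simplex of distribution functions vanishes under a curvature flow (Theorem 1). The speed of the flow is defined by an auxiliary extremal problem. For $k=3$ the answer is an area law:

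$$T=c_p\,\frac{\text{area of the simplex}}{\text{area of the unit ball of the norm}},$$

where $c_p\in[4/\pi,2]$ depends only on $p$, and $c_p\to2$ as $p\to2$ (Theorem 2). For Euclidean norms and any $k\ge 3$, we identify $T$ up to a factor which tends to 1 as $p\to2$ (Theorem 3). Finally, when $m$ and $n$ must be drawn independently of the data, we find the asymptotic minimax risk for arbitrary real terms and the quadratic loss of Trybuła [12] (Theorem 4).

**2.** Put $\delta_X(t)=1$ if $X\le t$, and $\delta_X(t)=0$ otherwise. The function to be predicted is

$$\hat F(t)=\frac1n\sum_{i=m+1}^{m+n}\delta_{X_i}(t).$$

If the possible values are $t_1<\dots<t_{d+1}$, we identify $\hat F$ with the mean of the vectors $x_i=(\delta_{X_i}(t_1),\ldots,\delta_{X_i}(t_d))$. These are vertices of the simplex $0\le F_1\le\dots\le F_d\le1$. The Kolmogorov, Wasserstein and total variation distances are then given by norms on $R^d$.

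More generally, let the $x_i$ belong to a compact set $\mathcal X\subset R^d$, $d\ge2$, whose convex hull $K$ has interior points. Fix a norm $\|\cdot\|$, and denote the Euclidean norm by $|\cdot|$.

A *strategy* chooses a stopping time $m<N$, an integer $1\le n\le N-m$ and a predictor $\Phi\in R^d$, using $x_1,\ldots,x_m$ and private randomization. Let $\bar x(m,n)$ be the mean of $x_{m+1},\ldots,x_{m+n}$. The minimax error is

$$V_N=\inf_{\text{strategies}}\ \sup_{x\in\mathcal X^N}\big(\mathrm E\|\bar x(m,n)-\Phi\|^p\big)^{1/p}.$$

**3.** We begin with two ways of building mixed strategies for nature. In this section and the next, $1\le p\le2$ and the dimension may also be 1.

A *process* of length $b$ is a sequence of random vectors $y_1,\ldots,y_b$ on a finite probability space, adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_b$. The field $\mathcal F_0$ need not be trivial. A *window* is an interval $(m,m+n]\subset(0,b]$ with $m$ an integer and $n\ge1$ real. We write $\bar y(m,n)$ for the mean of the step function $y_{\lceil s\rceil}$ over it. Put

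$$\rho(\zeta\mid\mathcal F)=\min_\phi\ \mathrm E\big(\|\zeta-\phi\|^p\mid\mathcal F\big)^{1/p}.$$

On each atom of $\mathcal F$ this is a seminorm in $\zeta$. If $\zeta$ is conditionally symmetric, the minimum is attained at $0$. For $\mathcal F\subset\mathcal H$ we have

$$\rho(\zeta\mid\mathcal F)\ge\rho\big(\mathrm E(\zeta\mid\mathcal H)\mid\mathcal F\big),\qquad \rho(\zeta\mid\mathcal F)^p\ge\mathrm E\big(\rho(\zeta\mid\mathcal H)^p\mid\mathcal F\big).\tag{1}$$

In particular, adding an independent process, with the two filtrations joined, cannot decrease $\rho$.

A process is *$a$-rough* if $\rho(\bar y(m,n)\mid\mathcal F_m)\ge a$ for every window and on every atom.

Consider a family of intervals $B=(k,l]$ with integer ends, any two of which are disjoint or nested. Attach to each $B$ an independent fair sign $\xi_B$, disclosed at time $k+1$. Attach also a vector $e_B$, which may depend on the signs of the intervals properly containing $B$. We call $y_i=\sum_{B\ni i}\xi_Be_B$ a *sign process*.

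**LEMMA 1.** *If $B=(k,l]$, $k\ge m$, and $B$ covers a fraction $f$ of the window $(m,m+n]$, then*

$$\rho(\bar y(m,n)\mid\mathcal F_m)^p\ge f^p\,\mathrm E(\|e_B\|^p\mid\mathcal F_m).$$

**Proof.** Condition on all signs except those of $B$ and its subintervals. Then average over the signs of the proper subintervals. What remains of $\bar y(m,n)$ is a known vector plus $f\xi_Be_B$. Apply (1). ∎

Every window contains a dyadic interval $(k2^h,(k+1)2^h]$, $h\ge0$, of length at least $n/4$. Hence a sign process on the dyadic intervals with $\|e_B\|\ge4a$ is $a$-rough. Each index lies in at most $1+\log_2b$ dyadic intervals.

Let $d\ge2$ and let points $z,c$ be given. We may take $e_B$ of Euclidean length $\delta$ and orthogonal to $z-c+\sum_{B'\supsetneq B}\xi_{B'}e_{B'}$. With this *orthogonal choice*,

$$|z+y_i-c|^2=|z-c|^2+\delta^2\,\#\{B:\ i\in B\}.\tag{2}$$

The second construction is a *tree process* of length $b^J$. The blocks of level $j$ are the intervals $(kb^j,(k+1)b^j]$. Each block $P$ receives a value $z(P)$, that of the largest block being a constant.

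The values of the $b$ children of $P$ form an $a(P)$-rough process, each term of which has mean $z(P)$. This process and the number $a(P)$ are selected according to $P$ and $z(P)$, and the process is run with fresh randomness. Its $i$-th $\sigma$-field is disclosed at the first index of the $i$-th child. The terms $x_i$ are the values of the blocks of level 0.

**LEMMA 2.** *Let $0<\eta\le1/3$. For every window of a tree process, one of the following holds:*

(a) *some block $(k,l]$ with $k\ge m$ covers at least a fraction $\eta$ of the window;*

(b) *for some block $P$ determined by the window,*

$$\rho(\bar x(m,n)\mid\mathcal F_m)^p\ge(1-2\eta)^p\,\mathrm E(a(P)^p\mid\mathcal F_m).$$

**Proof.** If $\eta n<1$, the block $(m,m+1]$ satisfies (a). Otherwise choose $j$ with $b^{j-1}\le\eta n<b^j$, and let $P$ be the block of level $j$ containing $m+1$. If the window extends beyond $P$ by at least $\eta n$, the next block of level $j$ satisfies (a).

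In the remaining case let $m'$ be the least multiple of $b^{j-1}$ with $m'\ge m$. The interval $I=P\cap(m',m+n]$ has length at least $(1-2\eta)n\ge b^{j-1}$, so it corresponds to a window of the process of $P$.

Let $\mathcal H$ be generated by $\mathcal F_m$, by $z(P)$, and by the $\sigma$-field of the process of $P$ at the start of that window. Let $\mathcal H'$ contain, in addition, the whole process of $P$. On $I$, the mean $\mathrm E(x_i\mid\mathcal H')$ is the value of the child containing $i$. On the rest of the window, $x_i$ is conditionally independent of the process of $P$ given $\mathcal H$, so this mean is $\mathcal H$-measurable. Thus (1) gives $\rho(\bar x(m,n)\mid\mathcal H)\ge(1-2\eta)a(P)$, and then (b). ∎

**4.** We now measure how much variance roughness requires. Let $H$ be a positive definite quadratic form on a non-zero subspace $\Pi$. Put

$$\lambda_b(H)=\inf\ \max_i\mathrm EH(y_i),$$

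the infimum being over 1-rough processes of length $b$ with values in $\Pi$. We may assume that the processes are centred, that is, $\mathrm Ey_i=0$ for each $i$. A dyadic sign process with constant $e_B$ shows that

$$\lambda_b(H)\le C\,h\ln b\quad(b\ge2),\qquad h=\min\{H(v):\ v\in\Pi,\ |v|=1\},\tag{3}$$

where $C$ depends only on the norm.

**LEMMA 3.** *The limit $\Lambda(H)=\lim_{b\to\infty}\lambda_b(H)/\ln b$ exists. For each $\eta>0$ and all large $b$ there are centred 1-rough processes of length $b$ in $\Pi$ with*

$$\max_i\mathrm EH(y_i)\le(\Lambda(H)+\eta)\ln b,\qquad \max_i|y_i|=O(\ln b).$$

**Proof.** Fix $b$, $\eta\le1/3$, and a centred 1-rough process $y$ with $\mathrm EH(y_i)\le\lambda_b+1$. For a large $b'$ put $J=\lceil\ln b'/\ln b\rceil$. Form the tree process which starts from 0 and in which the children of $P$ have values $z(P)+y_i$. Add an independent sign process on the blocks, with a constant vector $e\in\Pi$ of norm $1/\eta$.

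By Lemmas 1 and 2 the sum is $(1-2\eta)$-rough. It is centred and its terms are $O(J)$. Keeping the first $b'$ terms and rescaling, we get

$$\lambda_{b'}\le(1-2\eta)^{-2}(J+1)\big(\lambda_b+1+H(e)\big).$$

Divide by $\ln b'$ and let $b'\to\infty$. Then let $b\to\infty$ along a sequence realizing the lower limit of $\lambda_b/\ln b$, and finally let $\eta\to0$. This proves both assertions. ∎

Let $\alpha_p$ be the value of $\Lambda$ for the real line with $H(y)=y^2$, and put $c_p=1/\alpha_p$. In any normed space there is a projection of norm 1 onto a given line. Hence

$$\Lambda(H)=\alpha_pH(\tau)/\|\tau\|^2\quad\text{if }\Pi\text{ is the line spanned by }\tau.\tag{4}$$

Let $\gamma_p=(\mathrm E|Z|^p)^{1/p}$, where $Z$ is standard normal.

**LEMMA 4.** *We have $2\gamma_p^2\le c_p\le2$. For the Euclidean norm, $h/2\le\Lambda(H)\le\alpha_ph$.*

**Proof.** For any process put

$$\Delta_{t,i}=\mathrm E(y_i\mid\mathcal F_t)-\mathrm E(y_i\mid\mathcal F_{t-1}),\qquad D_{t,k}=\sum_{i=t}^{t+k-1}\Delta_{t,i}.$$

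Write Var for the sum of the variances of the coordinates. For integer $n$,

$$n^2\,\mathrm E\,\mathrm{Var}(\bar y(m,n)\mid\mathcal F_m)=\sum_{t=m+1}^{m+n}\mathrm E|D_{t,m+n-t+1}|^2.$$

Put $\pi_n=n^2\big(n^{-2}-(n+1)^{-2}\big)$. A given pair $(t,k)$ occurs on the right at most once for each $n\ge k$. Summing over integer windows and using Hardy's inequality, we obtain

$$\sum_{m,n}\pi_n\,\mathrm E\,\mathrm{Var}(\bar y(m,n)\mid\mathcal F_m)\le\sum_{t,k}\frac{\mathrm E|D_{t,k}|^2}{k^2}\le4\sum_{t,i}\mathrm E|\Delta_{t,i}|^2\le4\sum_i\mathrm E|y_i|^2.\tag{5}$$

Here $\sum_{m,n}\pi_n\sim2b\ln b$. For a 1-rough process in the Euclidean norm, all the variances are at least 1, since $p\le2$. Hence $\Lambda(H)\ge h/2$ and $\alpha_p\ge1/2$. The bound $\Lambda(H)\le\alpha_ph$ follows from (4).

Next take independent fair signs and put

$$y_i=\sum_{t\le i}\big(\sqrt{i-t+1}-\sqrt{i-t}\,\big)\xi_t .$$

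Then $\mathrm Ey_i^2\le\frac14\ln b+O(1)$. The part of $n\bar y(m,n)$ unknown at time $m$ is $\sum_{0\le k<n}g(n-k)\xi_{m+1+k}$, where $g$ interpolates the square root linearly between integers. This sum is symmetric, and its variance is asymptotic to $n^2/2$. By the central limit theorem and boundedness of the normalized fourth moments, $\rho(\bar y(m,n)\mid\mathcal F_m)\to\gamma_p/\sqrt2$ as $n\to\infty$, uniformly in $m$ and $b$.

Windows of bounded length are handled by adding to each term a large fixed multiple of a new sign. This costs $O(1)$ in variance. Hence $\alpha_p\le1/(2\gamma_p^2)$. ∎

For $q\ne0$ and a symmetric matrix $A$ define

$$\Gamma(q,A)=\begin{cases}\frac12\Lambda(-A|_{q^\perp})&\text{if }-A\text{ is positive definite on }q^\perp,\\ 0&\text{otherwise.}\end{cases}$$

This function is non-increasing and positively homogeneous in $A$. It is also continuous. Indeed, a rotation close to the identity changes the roughness of a process, and the values of a positive definite form, by factors close to 1. Where the form degenerates, continuity follows from (3).

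Let the boundary of $K$ move inwards with normal speed $\frac12\Lambda(\mathrm{II})$, where $\mathrm{II}$ is the second fundamental form. The time $u(x)$ at which the boundary reaches $x$ satisfies $\Gamma(\nabla u,\nabla^2u)=1$ wherever the motion is smooth. In general we use the viscosity formulation.

An upper semicontinuous function $u:K\to[0,\infty)$ is a *subsolution* if

$$\Gamma(\nabla\varphi(x),\nabla^2\varphi(x))\le1$$

whenever $\varphi$ is $C^2$ near $x$, the function $u-\varphi$ has a local maximum relative to $K$ at $x$, $u(x)>0$, and $\nabla\varphi(x)\ne0$. By continuity of $\Gamma$, it suffices to check quadratic polynomials $\varphi$ and strict maxima. The *extinction time* of $K$ is

$$T(K)=\sup\{\max_K u:\ u\text{ is a subsolution}\}.\tag{6}$$

**5.** In Sections 5–8 we assume $p<2$ and $d\ge2$. Fix $r>0$ and put

$$L=\ln N,\qquad b=\lceil e^{(\ln L)^2}\rceil,\qquad a=r/\sqrt L,\qquad\varepsilon=a^2\ln b,\qquad J=\lceil L/\ln b\rceil .$$

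We first study the points from which nature can start a tree process. Let $Z_0=K$. Let $Z_{j+1}$ consist of those $z\in Z_j$ for which there is an $a$-rough process of length $b$, with values in $Z_j$, all of whose terms have mean $z$.

Suppose that $Z_J$ is empty for infinitely many $N$. Along these $N$ define

$$v_N(z)=\varepsilon\max\{j:\ z\in Z_j\},\qquad v(x)=\liminf_{N\to\infty,\ z\to x}v_N(z).$$

The function $v$ is lower semicontinuous on $K$, and $0\le v\le r^2$.

**LEMMA 5.** *Let $x$ be an interior point of $K$.*

(a) *If $\varphi$ is a quadratic polynomial, $v-\varphi$ has a strict local minimum at $x$, and $q=\nabla\varphi(x)\ne0$, then $\Gamma(q,\nabla^2\varphi)\ge1$.*

(b) *For no $\kappa>0$ does $v+\kappa|\cdot-x|^4$ have a local minimum at $x$.*

**Proof.** Suppose that $v-\varphi$ has a strict local minimum at $x$. Along a subsequence there are points $z=z_N\to x$ at which $v_N-\varphi$ is within $\varepsilon^2$ of its infimum over a fixed neighbourhood of $x$.

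By the definition of $v_N$, every $a$-rough process $Y$ of length $b$ in $K$ with means $z$ takes some value at which $v_N\le v_N(z)-\varepsilon$. If $Y$ stays in the neighbourhood, this value satisfies

$$\varphi(Y_i)\le\varphi(z)-\varepsilon+\varepsilon^2.\tag{7}$$

In each case we construct a process contradicting (7).

(a) Suppose that $\Gamma(q,\nabla^2\varphi)<1$. By (3), after subtracting a non-negative multiple of $|\cdot-x|^2$ from $\varphi$, we may also assume that $H=-\nabla^2\varphi$ is positive definite on $q^\perp$.

Take the process of Lemma 3 in $q^\perp$, rotate it into $\nabla\varphi(z)^\perp$, and enlarge it slightly. For some fixed $\eta>0$ we obtain a centred $(1+\eta)$-rough process $y$, orthogonal to $\nabla\varphi(z)$, with $\mathrm EH(y_i)\le2(1-\eta)\ln b$ and $|y_i|=O(\ln b)$. Put

$$Y_i=z+ay_i+\frac{a^2}2\big(H(y_i)-\mathrm EH(y_i)\big)\frac{\nabla\varphi(z)}{|\nabla\varphi(z)|^2}.$$

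The last term is $O(a^2\ln^2b)=o(a)$. So $Y$ is $a$-rough, has means $z$, and stays within $o(1)$ of $x$. But every value of $Y$ satisfies

$$\varphi(Y_i)-\varphi(z)=-\frac{a^2}2\mathrm EH(y_i)+O(a^3\ln^3b)\ge-(1-\eta)\varepsilon-o(\varepsilon),$$

contrary to (7).

(b) If there is such a minimum, then $v-\varphi$ has a strict local minimum at $x$ for $\varphi=-\beta|\cdot-x|^2$ and every $\beta>0$. Let $Y=z+y$, where $y$ is the dyadic sign process with the orthogonal choice, $c=x$, and $\delta$ a sufficiently large constant multiple of $a$. This process is $a$-rough. By (2), $\varphi(Y_i)\ge\varphi(z)-C\beta\varepsilon$, with $C$ independent of $\beta$. For small $\beta$ this contradicts (7). ∎

**6.** We turn to the statistician. Fix $0<\eta<1$. An integer window is *favourable* on those atoms on which

$$\rho(\bar x(m,n)\mid\mathcal F_m)<(1+\eta)a.$$

Consider the processes of length $b^j$, with values in $K$, for which the probability that some window is favourable is at most $L^{-3j}$. Let $S_j$ be the set of their means $\mathrm E\bar x(0,b^j)$. Then $S_0=K$. Each $S_j$ is convex, because two processes can be mixed by a coin included in $\mathcal F_0$.

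Put $J'=\lfloor(1-\eta)L/\ln b\rfloor$, and suppose that $S_{J'}$ is non-empty for infinitely many $N$. Along these $N$ define

$$u_N(z)=\varepsilon\max\{j\le J':\ z\in S_j\},\qquad u(x)=\limsup_{N\to\infty,\ z\to x}u_N(z).$$

Then $u$ is upper semicontinuous and $\max u=(1-\eta)r^2$.

**LEMMA 6.** *The function $u$ is a subsolution.*

**Proof.** Let $\varphi$ be a quadratic polynomial such that $u-\varphi$ has a strict local maximum at $x$, with $u(x)>0$ and $q=\nabla\varphi(x)\ne0$. Put $H=-\nabla^2\varphi$. Suppose, contrary to the assertion, that $H$ is positive definite on $q^\perp$ and that $\Lambda=\Lambda(H|_{q^\perp})>2$. We shall construct a 1-rough process whose variance is too small.

Along a subsequence there are points $z=z_N\to x$, with $u_N(z)\to u(x)$, at which $u_N-\varphi$ is within $\varepsilon^2$ of its supremum over a fixed neighbourhood of $x$. Write $u_N(z)=(j+1)\varepsilon$, and take a process which shows that $z\in S_{j+1}$.

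*Step 1: the conditional means of the blocks.* Divide this process into $b$ blocks of length $\ell=b^j$, and put $\mathcal G_i=\mathcal F_{i\ell}$. Write the average of the $i$-th block as $\mu_i+\Delta_i$, where $\mu_i$ is its conditional mean given $\mathcal G_{i-1}$. The $\Delta_i$ are bounded martingale differences.

On an atom where $\mu_i\notin S_j$, the $i$-th block contains a favourable window with conditional probability greater than $L^{-3j}$. Therefore

$$\mathrm P(\mu_i\notin S_j)\le L^{-3}.$$

Let $\mu_i'$ equal $\mu_i$ when $\mu_i\in S_j$, and a fixed point of $S_j$ otherwise. Denote by $\bar{\mathrm E}$ the expectation averaged over $i=1,\ldots,b$. The point $z'=\bar{\mathrm E}\mu_i'$ belongs to $S_j$, and $|z'-z|=O(L^{-3})$. By the choice of $z$, every $y\in S_j$ in the fixed neighbourhood satisfies

$$\varphi(y)\ge\varphi(z')-\varepsilon',\qquad\varepsilon'=(1+o(1))\varepsilon.\tag{8}$$

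*Step 2: these means move almost tangentially.* Put $q'=\nabla\varphi(z')$. Decompose a vector as $w=w^\perp+sq'/|q'|$, with $w^\perp\perp q'$. Fix a small $R>0$. If $z'+w\in S_j$ and $|w|\le R$, then (8) gives

$$\tfrac12H(w^\perp)\le\varepsilon'+|q'|s+CR|s|,\tag{9}$$

with $C$ independent of $R$. For small $R$ and large $N$, this implies $s\ge-4\varepsilon/|q|$. If $|w|=R$, it also implies that $s$ is at least a positive constant depending on $R$. Since $S_j$ is convex, it follows that

$$s\ge c(R)|w|\quad\text{whenever }z'+w\in S_j\text{ and }|w|\ge R,\tag{10}$$

where $c(R)>0$.

Apply this to $w_i=\mu_i'-z'$. Since $\bar{\mathrm E}s_i=0$, we have $\bar{\mathrm E}|s_i|\le8\varepsilon/|q|$ and $\bar{\mathrm E}\,s_i1_{\{|w_i|\le R\}}\le0$. Define

$$y_i=a^{-1}w_i^\perp1_{\{|w_i|\le R\}},\qquad\zeta_i=\mu_i-z'-ay_i .$$

Averaging (9), we find that for sufficiently small fixed $R$,

$$\bar{\mathrm E}H(y_i)\le\Lambda'\ln b\quad\text{with a constant }\Lambda'<\Lambda.\tag{11}$$

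By (10), $\bar{\mathrm E}|\zeta_i|=O(\varepsilon)$. The $\zeta_i$ are bounded and $p<2$, so

$$\bar{\mathrm E}|\zeta_i|^p=O(\varepsilon)=o(a^p).\tag{12}$$

*Step 3: the process $y$ is rough in most places.* Call a dyadic interval $B\subset(0,b]$, of length $|B|$, *active* if some window $(m,m+n]\supset B$ with $n\le4|B|$ has $\rho(\bar y(m,n)\mid\mathcal G_m)<1$. This event is decided by the time $B$ begins.

Let $B^*$ be the set of indices within distance $3|B|$ of $B$. For every window $(m,m+n]\supset B$ with $n\le4|B|$,

$$\big\|\bar x(m\ell,\lfloor n\rfloor\ell)-z'-a\bar y(m,n)\big\|\le Q_B,$$

where

$$Q_B=\frac C{|B|}\Big(\sum_{i\in B^*}|\zeta_i|+\max_k\Big|\sum_{i\in B^*,\ i\le k}\Delta_i\Big|+1\Big).$$

If $|B|\ge L^2$, the last two terms contribute $O(1/L)=o(a)$ in quadratic mean, by Doob's inequality. Together with (12) and Jensen's inequality this gives

$$\sum_{|B|=2^h}\frac{|B|}b\,\mathrm EQ_B^p=o(a^p)\quad\text{uniformly for }2^h\ge L^2.$$

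If $B$ is active, then either the original process has a favourable window, or $\max_m\mathrm E(Q_B^p\mid\mathcal G_m)>(\eta a)^p$. The first event has probability at most $L^{-3}$. The second has probability at most $\mathrm EQ_B^p/(\eta a)^p$, by the maximal inequality. There are only $O(\ln L)=o(\ln b)$ dyadic lengths below $L^2$. Consequently

$$\sum_B\frac{|B|}b\,\mathrm P(B\text{ is active})=o(\ln b).\tag{13}$$

*Step 4: making it rough everywhere.* Take $e\perp q'$ with $\|e\|=4$, and new independent signs $\xi_B$, disclosed as in Section 3. Put

$$y_i^*=y_i+\sum_{B\ni i,\ B\text{ active}}\xi_Be.$$

This process is 1-rough. Indeed, on an atom where $\rho(\bar y(m,n)\mid\mathcal G_m)\ge1$, we average out the undisclosed signs and use (1). On any other atom the window contains an active interval $B$ of length at least $n/4$, and we condition on everything except $\xi_B$.

By (11) and (13), $\bar{\mathrm E}H(y_i^*)\le(\Lambda'+o(1))\ln b$. Retain $b'=\lfloor b/\ln b\rfloor$ consecutive terms, starting at an independent, uniformly chosen place which is disclosed at time 0. The same bound now holds for each term separately. Rotating into $q^\perp$ and rescaling by $1+o(1)$, we obtain

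$$\lambda_{b'}(H|_{q^\perp})\le(\Lambda'+o(1))\ln b',$$

which contradicts Lemma 3. ∎

**7.** We can now join the two sides.

**THEOREM 1.** *Let $\mathcal X\subset R^d$, $d\ge2$, be a compact set whose convex hull $K$ has interior points. For every norm and every $1\le p<2$,*

$$\lim_{N\to\infty}V_N^2\ln N=T(K),$$

*where $T(K)$ is the extinction time* (6). *Moreover, $0<T(K)<\infty$.*

**Proof.** *Upper bound.* Let $(1-\eta)r^2>T(K)$. By Lemma 6, $S_{J'}$ is empty for all large $N$.

Suppose first that $\mathcal X$ is finite, and take any *a priori* distribution on $\mathcal X^N$, with its natural filtration. The sequence contains at least $\lfloor N^\eta\rfloor$ consecutive blocks of length $b^{J'}$. Given the past, each of them contains a favourable window with probability greater than $L^{-3J'}=N^{-o(1)}$. So the probability that no window is favourable is at most $\exp(-N^{\eta-o(1)})$.

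The statistician stops at the first favourable window and uses the Bayes predictor. If there is none, the last term is predicted by any point of $K$. The expected loss is at most $(1+\eta)^pa^p+o(a^p)$, uniformly in the *a priori* distribution.

Nature has finitely many pure strategies, so the minimax theorem gives $\limsup V_N\sqrt L\le(1+\eta)r$. For infinite $\mathcal X$, round the observations to a finite $1/N$-net. Letting $\eta\to0$ and $r^2\downarrow T(K)$, we get $\limsup V_N^2L\le T(K)$.

*Comparison.* Let $r^2<T(K)$. We claim that $Z_J$ is non-empty for all large $N$. Otherwise we have the function $v\le r^2$ of Lemma 5.

Translate $K$ so that 0 is an interior point. Choose a subsolution $u$ and $\theta<1$ with $\theta^3\max u>r^2$. The function $u_\theta(x)=\theta^3u(x/\theta)$ on $\theta K$ satisfies the subsolution inequality with $\theta$ in place of 1. Let $(x,y)$ maximize

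$$u_\theta(x)-v(y)-\kappa|x-y|^4$$

over $\theta K\times K$. The maximum is positive, so $u_\theta(x)>0$. For large $\kappa$ the point $y$ is interior to $K$. By Lemma 5(b), $x\ne y$, and so $q=4\kappa|x-y|^2(x-y)\ne0$.

The theorem on sums ([3], Theorem 3.2) gives symmetric matrices $A\le A'$ with the following properties. The pair $(q,A)$ is a limit of second-order superjets of $u_\theta$, relative to $\theta K$, at points $x_k\to x$ with $u_\theta(x_k)\to u_\theta(x)$. The pair $(q,A')$ is a similar limit of subjets of $v$ at $y$. By Lemma 5(a) and the continuity and monotonicity of $\Gamma$,

$$1\le\Gamma(q,A')\le\Gamma(q,A)\le\theta,$$

which is impossible. The claim follows.

*Lower bound.* Starting from a point of $Z_J$, form a tree process $x'$ with $a(P)=a$, in which blocks of level $j$ have values in $Z_j$.

Take a ball in $K$ with centre $c$ and radius $R$. Let $x''$ be $c$ plus an independent sign process on the blocks, with the orthogonal choice, $z=c$ and $\delta=R/\sqrt{J+1}$. By (2), $x''$ stays in $K$. Note that $\delta/a\to\infty$.

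By Lemmas 1 and 2, the process $(1-\eta)x'+\eta x''$ is $(1-\eta)(1-2\eta)a$-rough for large $N$. Keep its first $N$ terms. Replace each of them, independently, by a random point of $\mathcal X$ having that term as its mean. By (1), roughness is preserved.

Against this distribution, whenever the statistician stops and whichever $n$ is named, the conditional error is at least $(1-\eta)(1-2\eta)a$. Hence $\liminf V_N^2L\ge T(K)$.

Finally, a dyadic sign process with the orthogonal choice, kept inside the ball, gives $V_N\ge c_1/\sqrt L$ with $c_1>0$. Drucker's strategy chooses the window independently of the data and has mean squared error $O(1/L)$ in each coordinate ([5]; see also [10], Section 2). Thus $T(K)$ is positive and finite. ∎

**8.** In the plane the extinction time can be computed.

**THEOREM 2.** *Under the assumptions of Theorem 1, let $d=2$ and let $D$ be the unit ball of the norm. Then*

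$$\lim_{N\to\infty}V_N^2\ln N=c_p\,\frac{\operatorname{area}K}{\operatorname{area}D},\qquad 2\gamma_p^2\le c_p\le2 .$$

**Proof.** By Theorem 1, $T(K)$ is monotone in $K$ and in the norm. By approximation we may therefore assume that the norm is smooth away from 0, and that $K$ has a smooth boundary of positive curvature.

Denote the curvature by $\varkappa$, and the Euclidean unit tangent with angle $\omega$ by $\tau_\omega$. By (4) the normal speed is $g(\omega)\varkappa$, where $g(\omega)=\alpha_p/(2\|\tau_\omega\|^2)$.

We use the following known theorem ([6]; see also [1]). If $g$ is smooth and positive, a smooth closed convex curve of positive curvature which moves inwards with speed $g\varkappa$ keeps these properties, and shrinks to a point $x^*$ in a finite time $T^*$.

The enclosed area decreases at the constant rate

$$\int g\varkappa\,ds=\int_0^{2\pi}g(\omega)\,d\omega=\alpha_p\operatorname{area}D .$$

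Hence $T^*=c_p\operatorname{area}K/\operatorname{area}D$. The arrival time $U$ is continuous and has its only maximum at $x^*$. Elsewhere it is smooth, with $\nabla U\ne0$ and $\Gamma(\nabla U,\nabla^2U)=1$.

Let $\chi$ be smooth, with $\chi(0)=0$, $0\le\chi'\le1$, and $\chi$ constant near $T^*$. Then $\chi(U)$ is a subsolution, since the corresponding value of $\Gamma$ is $\chi'(U)$. Therefore $T(K)\ge T^*$.

Conversely, let $u$ be any subsolution. Now let $U$ and $x^*$ belong to a slightly dilated copy of $K$, containing $K$ in its interior. After a small translation of that copy, we may assume that $x^*$ is not the unique maximum point of $u$.

Suppose that, for some $\theta<1$, the function $\theta u-U$ has a positive maximum over $K$ at $x$. If $x=x^*$, then $x^*$ is the unique maximum point of $u$, which was excluded. If $x\ne x^*$, the test function $U/\theta$ gives $1/\theta\le1$. Thus $u\le U$. Letting the dilation factor tend to 1, we obtain $T(K)\le T^*$. ∎

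For three possible values $t_1<t_2<t_3$ the simplex has area $1/2$. Theorem 2 gives the following limits. In the last row $w_i>0$ is the $W$-measure of $[t_i,t_{i+1})$.

| Distance | $\lim V_N^2\ln N$ |
|---|---|
| $\sup_t\lvert\hat F-\Phi\rvert$ | $c_p/8$ |
| $\int\lvert\hat F-\Phi\rvert\,dt$ | $c_p(t_2-t_1)(t_3-t_2)/4$ |
| $\big(\int(\hat F-\Phi)^2dW\big)^{1/2}$ | $c_p\sqrt{w_1w_2}/(2\pi)$ |

In any dimension, let $T_0(K)$ be defined by (6) with $\Lambda(H)$ replaced by the least eigenvalue $h$ of $H$. This is the extinction time for motion by half the least principal curvature.

**THEOREM 3.** *Under the assumptions of Theorem 1, for the Euclidean norm,*

$$2\gamma_p^2\,T_0(K)\le\lim_{N\to\infty}V_N^2\ln N\le2T_0(K).$$

*In particular, the limit tends to $2T_0(K)$ as $p\uparrow2$.*

**Proof.** Multiplying $\Lambda$ by a constant divides the extinction time by that constant. Increasing $\Lambda$ makes the class of subsolutions smaller. Apply Lemma 4 and Theorem 1. ∎

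**9.** If the sizes of the samples may not depend on the data, the quadratic loss leads to a constant of a different kind.

**THEOREM 4.** *Let $X_1,\ldots,X_N$ be arbitrary real numbers, and let the loss be $\int(\hat F-\Phi)^2dW$, where $W$ is a non-zero finite measure. Among strategies in which $(m,n)$ is drawn independently of the data, the minimax risk is*

$$(1+o(1))\,\frac{W(R)}{2\ln N}.$$

*Two-valued sequences are asymptotically least favourable.*

**Proof.** Draw $(m,n)$ with probability proportional to $\pi_n$. Apply (5), with $b=N$, to a random binary sequence minus $1/2$. It shows that the Bayes risk for predicting the frequency of ones is at most $(1+o(1))/(2L)$, uniformly in the *a priori* distribution. By the minimax theorem and convexity of the loss, there are predictors $\psi_{m,n}$ with this bound for every binary sequence. Put

$$\Phi(t)=\psi_{m,n}\big(\delta_{X_1}(t),\ldots,\delta_{X_m}(t)\big)$$

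and integrate with respect to $W$. This proves the upper bound.

For the lower bound use two values $-k$ and $k$, with $W([-k,k))$ close to $W(R)$. By random rounding, it suffices to construct a process in $[-1,1]$ such that $\mathrm E\,\mathrm{Var}(\bar x(m,n)\mid\mathcal F_m)\ge(2-O(\eta))/L$ for every window.

Take $p=2$, and $b,J$ as in Section 5. Lemmas 3 and 4 give a real centred 1-rough process $y$ of length $b$ with $\mathrm Ey_i^2\le(\frac12+\eta)\ln b$ and $|y_i|=O(\ln b)$. Form a tree process $x'$, starting from 0, in which the children of $P$ have values $z(P)+a(P)y_i$, where

$$a(P)=\sigma\,\frac{1_{\{|z(P)|\le1-\eta\}}}{\sqrt{\mathrm P(|z(P)|\le1-\eta)}},\qquad\sigma^2=\frac{(1-\eta)^3}{(\frac12+\eta)J\ln b}.$$

Each level adds at most $\sigma^2(\frac12+\eta)\ln b$ to the second moment. By induction $\mathrm Ez(P)^2\le(1-\eta)^3$, so the probability under the root is at least $\eta$. The increments are therefore $o(1)$, and $x'$ stays in $[-1,1]$. Also $\mathrm Ea(P)^2=\sigma^2$.

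Let $x''$ be an independent sign process on the blocks. Take $e_B=(8(J+1))^{-1/2}$ if the terms of the larger blocks containing $B$ have a sum of modulus at most $1/2$, and $e_B=0$ otherwise. Then $|x_i''|\le1$. Chebyshev's inequality gives $\mathrm Ee_B^2\ge1/(16(J+1))$, which is of larger order than $1/L$.

By Lemmas 1 and 2, the first $N$ terms of $(1-\eta)x'+\eta x''$ have the required property. ∎

**10.** Trybuła [12] solved the prediction problem for independent samples of fixed sizes. There, as in Theorem 4, nature needs only two values. For sequential strategies and $p<2$ the opposite is true. Enclosing a segment in thin triangles, we see from Theorem 2 that two-valued sequences allow an error $o(1/\sqrt{\ln N})$, while three values force the order $1/\sqrt{\ln N}$.

The game for arbitrary sequences is due to Drucker [5]. Qiao and Valiant [10] proved that the minimax squared error for a bounded real mean has the order $1/\ln N$, with constants differing by a factor of 64. They also obtained the upper bound $O(1/\sqrt{\ln N})$ for the Wasserstein distance. Liu and Qiao [9] studied restricted sets of stopping times. Random values attached to a tree are used for the lower bounds in both [9] and [10].

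The orthogonal choice comes from vector balancing games, see Spencer [11]. Kohn and Serfaty [7] showed that a game of that kind converges to motion by curvature. Larsson and Ruf [8] related motion by the least curvature to the time for which a continuous martingale can be kept inside a set. Limit equations for a different prediction problem, that of regret with respect to experts, were derived by Drenska and Kohn [4]. The upper and lower limits in Sections 5 and 6 follow the method of Barles and Souganidis [2].

We have not determined $c_p$ exactly for $p<2$, and the statistician's optimal strategy is obtained from the minimax theorem rather than by a formula. The sequential constant for distribution functions with infinitely many possible values is not found here, nor is the one for $p=2$. The restriction $p<2$, used in (12), cannot be removed from Theorem 2: by the lower bound of [10], for $p=2$ the normalized risk stays bounded away from zero when a triangle collapses to a segment.

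## SUMMARY

A statistician observes an arbitrary sequence of length $N$, chooses when to stop, and predicts the sample distribution function of a chosen number of the following terms. For a fixed finite set of at least three values, any norm, and the mean error of order $1\le p<2$, the minimax error is asymptotic to $\sqrt{T/\ln N}$. Here $T$ is the extinction time of the simplex of distribution functions under a curvature flow. For three values, $T$ is the area of the simplex divided by the area of the unit ball, times a constant depending only on $p$. For real sequences, the loss $\int(\hat F-\Phi)^2dW$, and sample sizes drawn independently of the data, the minimax risk is asymptotic to $W(R)/(2\ln N)$.
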